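# The Price of an Unknown Ordering in $k$-max Bandits with Noisy Value-Index Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$-max bandits with $n$ binary arms when the agent sees the index of the winning arm but only a noisy report of its value. With exact values, knowing the ordering of the values in advance makes essentially no difference. We show that under noise it changes the minimax regret. If the ordering is known, regret $\tilde O(\sqrt{nT})$ is achievable over $T$ rounds. If it is unknown, $k\le n/2$ is proportional to $n$, and $T\ge n^{7/2}$, the minimax regret is $\tilde\Theta(n^{3/4}\sqrt T)$. The loss is at most polylogarithmic for constant $k$, and polynomial once $k$ is polynomially larger than $\sqrt n$. The upper bound first locates every arm approximately in the ordering by playing randomly thinned sets. It then treats the remaining uncertainty as a linear problem of effective dimension $\sqrt n$.

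## 1 Introduction

In the $k$-max bandit problem of Wang, Chen and Vojnović (2023), an agent repeatedly offers $k$ out of $n$ arms. In the binary version, arm $i$ is active with probability $p_i$ and then has value $v_i$. The active offered arm of highest value wins, and the agent is told its index and value. Wang et al. give one algorithm that knows the ordering of the values and one that does not, with regret bounds that agree up to constants. The second relies on values being exact, so that a single win places an arm in the ordering for good. We ask what the ordering is worth when the value is reported with noise.

The question arises in their motivating application, where a user clicks on one recommended product and rates it. The click is observed exactly, but the rating is a rough measurement. Products of similar quality cannot be ordered by their ratings.

One might expect the order of two nearly equal values to be irrelevant, since it hardly affects the reward. However, it determines how clicks should be interpreted. Suppose that two offered arms each win a third of the time. If arm 1 has priority, then $(p_1,p_2)=(1/3,1/2)$. If arm 2 has priority, then $(p_1,p_2)=(1/2,1/3)$. The two explanations disagree about which arm is better.

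There are two ways to learn whether an arm is being hidden by a rival. The agent can withdraw the rival, which costs reward. It can also look for the small drop in the rival's win rate that the arm would cause by coming first, which takes many rounds. Our upper and lower bounds balance these two costs, and the balance gives the exponent $3/4$.

### 1.1 Related work

Chen et al. (2016) studied $k$-max bandits under semi-bandit feedback, where Hu and Ghuge (2026) obtain regret $\tilde O(\sqrt{nT})$. Value-index feedback is due to Wang et al. (2023), and Chen et al. (2025) extended it to continuous distributions. Both observe values exactly. Guan (2026) allows a revealed value to be replaced by a random bit, but measures regret against a single arm. Cesa-Bianchi and Papini (2026) consider winner feedback with adversarial rewards.

With equal values, our problem is a cascading bandit (Kveton et al., 2015) whose examination order is hidden. When the agent chooses that order, the minimax regret is $\tilde\Theta(\sqrt{nT})$ (Vial et al., 2022). Our known-ordering result adapts their variance-sensitive analysis and that of Liu, Zuo et al. (2022). The law of the winner is the random consideration set rule of Manzini and Mariotti (2014), who identify the ordering from the effect of removing an alternative. We know of no earlier minimax rate for an unknown ordering with noisy values. Table 1 compares the bounds.

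We use several established tools: optimism over likelihood confidence sets (Liu, Chung et al., 2022), average Bellman errors (Jiang et al., 2017), the elliptical potential (Abbasi-Yadkori et al., 2011), and the bounding of a polynomial from its values on a grid (Ehlich and Zeller, 1964). The change of measure in the lower bound follows Auer et al. (2002).

**Table 1.** Distribution-independent regret bounds.

| | Feedback | Ordering | Regret |
|---|---|---|---|
| Hu and Ghuge (2026) | semi-bandit | unknown | $\tilde O(\sqrt{nT})$ |
| Vial et al. (2022) | cascade | chosen by agent | $\tilde\Theta(\sqrt{nT})$ |
| Wang et al. (2023) | index, exact value | known or unknown | $\tilde O(\sqrt{nkT})$ |
| Theorem 3.3 | index, noisy value | known | $\tilde O(\sqrt{nT})$ |
| Theorem 3.4 | index, noisy value | unknown | $\tilde O(k^{5/2}\sqrt{nT})$ |
| Corollary 4.2 ($k\asymp n$, $T\ge n^{7/2}$) | index, noisy value | unknown | $\tilde\Theta(n^{3/4}\sqrt T)$ |

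### 1.2 Summary of contributions

- For $2\sqrt n\le k\le n/2$ and long horizons, we prove that an unknown ordering forces regret $\Omega(n^{1/4}\sqrt{kT})$. Either a known ordering or exact distinct values would allow $\tilde O(\sqrt{nT})$.
- We give an algorithm that matches this lower bound up to logarithmic factors when $k$ is proportional to $n$. It needs no assumption on the probabilities or on the separation of values.
- For every $k$, we show that the ordering is worth at most a factor polynomial in $k$ and $\log(nT)$.

These results concern information. We do not claim that the algorithms are computationally efficient.

**Organization of the paper.** Section 2 sets up the model. Section 3 contains the algorithms and Section 4 the lower bound. Section 5 lists what remains open. All proofs are in the appendices.

## 2 Problem formulation

An instance is a triple $M=(\mathbf p,\mathbf v,\succ)$, where $\mathbf p,\mathbf v\in[0,1]^n$ and $\succ$ is a strict ordering of $[n]$ such that $i\succ j$ implies $v_i\ge v_j$. In each round, arm $i$ is active with probability $p_i$, independently across arms and rounds.

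The agent selects a set $S$ with $|S|\le k$. The winner $I$ is the first active arm of $S$ in the ordering. If there is none, then $I=0$, where $v_0=0$ and $0$ comes last in every ordering. The agent observes $I$. If $I\ne0$, it also observes a *rating*, drawn independently from that arm's unknown rating distribution on $[0,1]$, which has mean $v_I$.

For $j\in S$, the triggering and winning probabilities are
$$q_j(S)=\prod_{i\in S:\,i\succ j}(1-p_i),\qquad \pi_j(S)=p_jq_j(S).$$
Arms outside $S$ have $\pi_j(S)=0$, and $\pi_0(S)$ is the probability of no winner. The expected reward is $r(S)=\sum_j\pi_j(S)v_j$, and the regret is
$$R(T)=T\max_{|S|\le k}r(S)-\mathbb E\sum_{t=1}^T r(S_t).$$

We allow sets smaller than $k$, as Chen et al. (2016) do. The known-ordering bound and the lower bound also hold if exactly $k$ arms must be selected, so the separation applies to that action set too.

**Notation.** We assume $n,T\ge2$ and put
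$$L=\lceil200\log(nT)\rceil,\qquad \ell=\lceil Ln/k\rceil,$$
so that $\ell\ge L\ge128$. We write $x\lesssim y$ if $x\le\ell^cy$ for an absolute constant $c$. Primed quantities refer to a candidate instance $M'$. The *mass* of a set of arms is the sum of their activation probabilities.

## 3 Algorithms and regret bounds

All our algorithms use the following two tests.

An *experiment* of length $N$ plays a fixed set, or independent copies of a random set, for $N$ rounds. A candidate *passes* it if, for every outcome $j\in\{0,\dots,n\}$, its predicted probability $f'_j$ and the observed frequency $\hat f_j$ satisfy $|(f'_j)^{1/2}-\hat f_j^{1/2}|\le\sqrt{L/N}$.

A vector $\mathbf v'$ is *plausible* if each $v'_j$ is within $\sqrt{L/W}$ of the average of the first $W$ ratings of arm $j$, for every $W$ reached so far.

### 3.1 Properties of reward functions

For $j\in S$, let $g_j(S)=v_j-r(\{i\in S:i\prec j\})\in[0,1]$. Deleting $j$ from $S$ lowers the reward by exactly $\pi_j(S)g_j(S)$.

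**Residuals.** The first property compares instances whose orderings differ. For $j\in S$, define
$$e_j(M',S)=p'_j\Pr\nolimits_S(I\preceq'j)-\pi_j(S),$$
where the probability is under the true instance.

**Lemma 3.1.** *For all $M'$ and $S$,*
$$r'(S)-r(S)=\sum_{j\in S}g'_j(S)\,e_j(M',S)+\sum_{j\in S}\pi_j(S)(v'_j-v_j).\tag{3.1}$$
*Moreover, with $\epsilon_{ij}=\mathbf 1\{i\prec'j\}-\mathbf 1\{i\prec j\}$,*
$$e_j(M',S)=(p'_j-p_j)\,q_j(S)+p'_j\sum_{i\in S}\epsilon_{ij}\,\pi_i(S).\tag{3.2}$$

Thus each residual is linear in the true triggering and winning probabilities, with one extra coefficient for each arm misplaced relative to $j$.

**Sensitivity.** The second property says that an optimal set depends only weakly on arms far down the ordering.

**Lemma 3.2.** *Let $S$ be optimal among the subsets of $E\subseteq[n]$ of size at most $k$. For every $j\in S$,*
$$g_j(S)\,q_j(S)\,(1-p_j)\le\frac{3n/k}{1+\sum_{i\in E:\,i\succ j}p_i}.$$

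### 3.2 Algorithm for known ordering of values

If the ordering is known, every round with $j\in S$ and $I\preceq j$ reveals whether $j$ was active. Let $N_j$ count these rounds, and let $\hat p_j$ be the fraction of them that $j$ won.

> **Algorithm 1: known ordering.** In each round:
> 1. Keep the candidates with the given ordering, plausible values, and $|(p'_j)^{1/2}-\hat p_j^{1/2}|\le\sqrt{L/N_j}$ whenever $N_j>0$.
> 2. Play the set $S$ of a pair $(M',S)$ maximizing $r'(S)$.

**Theorem 3.3.** *Algorithm 1 has regret $O(\sqrt{nTL}+nL^2)$. The same bound is achievable with an unknown ordering if the values are distinct and reported exactly.*

Neither noise nor an unknown ordering is therefore harmful on its own.

### 3.3 Algorithm for unknown ordering of values

For small $k$, the agent can afford to withdraw the arms of its current set one at a time.

**Theorem 3.4.** *With an unknown ordering and noisy values, there is an algorithm with regret $O(k^{5/2}L^3\sqrt{nT})$.*

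That algorithm is given in Appendix B.4, and we use it when $k<6L$. For larger $k$ we use Algorithm 2.

For a set $A$, let $A(u)$ be the random subset that keeps each arm independently with probability $u$. If it has more than $k$ arms, the algorithm plays the empty set instead.

> **Algorithm 2: unknown ordering.** Set $m=\lceil\ell^{22}n^{3/4}\sqrt T\rceil$ and $\bar u=1/(8\ell)$.
> 1. *Peel.* Let $A_1=[n]$. For $s=1,\dots,2n$, play $A_s(k/(2n))$ until $8\ell$ consecutive rounds produce no winning arm new to this stage. Remove the stage's winners to obtain $A_{s+1}$.
> 2. *Measure.* For each $s\le2n$ and each $u\in\{h\bar u/(4L^2):h=1,\dots,4L^2\}$, run the experiment $A_s(u)$ with length $m_s=\lceil m/s\rceil$. For each arm $i$, run the experiment $\{i\}$ with length $\lceil m/n\rceil$.
> 3. *Restrict.* Let $K$ contain the arms with at least $\ell^{19}$ wins in one of the experiments $A_s(\bar u)$. Let $\mathcal C$ contain the pairs $(\mathbf p',\succ')$ that pass all experiments and have every $p'_i$ a multiple of $1/(nT^2)$.
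> 4. *Play optimistically.* In each remaining round, compute the log-likelihood of each member of $\mathcal C$ on the winners seen so far in Step 4. Keep those within $\beta=2\log(T|\mathcal C|)$ of the maximum. Maximize $r'(S)$ over these pairs, plausible values consistent with $\succ'$, and sets $S\subseteq K$ with $|S|\le k$. Play the maximizing set.

**Theorem 3.5.** *With an unknown ordering and noisy values, this procedure has regret*
$$R(T)\le\ell^{\,c}\,n^{3/4}\sqrt T$$
*on every instance, where $c$ is an absolute constant.*

When $k$ is proportional to $n$, the factor $\ell^c$ is polylogarithmic.

**Proof sketch.** Under $A(u)$, an arm $i\in A$ wins with probability
$$u\,p_i\prod_{j\in A:\,j\succ i}(1-up_j).\tag{3.3}$$
Extrapolating to $u=0$ recovers both $p_i$ and the mass above $i$, without knowing which arms make up that mass. Peeling ensures that every arm is near the top of some pool $A_s$. To state the resulting guarantee, define
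$$\Lambda_i=\sum_{j\succ i}p_j,\qquad w_i=\frac{p_i}{1+\Lambda_i},\qquad \rho_i=\frac{\ell^7}{\sqrt{mw_i}}.$$

**Lemma 3.6.** *Steps 1 and 2 take at most $\bar m$ rounds, for a deterministic $\bar m$ with $m\le\bar m\lesssim m$. Suppose that $k\ge6L$, $m\ge n\ell^{22}$ and $\bar m\le T$. With probability $1-O(1/T)$, the true instance passes all experiments, and the following hold for every candidate that passes them.*

1. *If $i\notin K$, then $w_i\le\ell^{21}/m$. If $i\in K$, then $\rho_i\le\ell^{-2}$.*
2. *If $i\in K$, then $|p'_i-p_i|\le\rho_ip_i$.*
3. *If $i,j\in K$, $i\succ j$ and $j\succ'i$, then $\sum_{l:\,i\succeq l\succeq j}p_l\le\rho_i+\rho_j$.*

Only nearby arms can now be misplaced, so the linear forms (3.2) are short. An arm $i$ adds about $\rho_i$ to their variance-weighted dimension. A rarely active arm has a large $\rho_i$, but its coefficients are small, and regularization caps its contribution at $Tw_i^2\rho_i^2$. The smaller of these two quantities is $\lesssim(T/m^2)^{1/3}$.

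The effective dimension is therefore $D\approx n(T/m^2)^{1/3}$. The regret is about $m+\sqrt{nTD}$, which is minimized at $m\approx n^{3/4}\sqrt T$. The full proof is in Appendix B.6.

## 4 Lower bound for unknown ordering of values

**Theorem 4.1.** *Let $2\sqrt n\le k\le n/2$ and $T\ge n^2/k$. For every algorithm that is not given the ordering, there is an instance with distinct values and Bernoulli ratings on which*
$$R(T)\ge c\,\min\Big\{n^{1/4}\sqrt{kT},\ n^{-1/5}(kT)^{3/5}\Big\},$$
*where $c>0$ is an absolute constant.*

The construction has up to $\sqrt n$ *guards*, each active with probability $a$ and each part of the optimal set. Every guard has many rarely active *contenders*. A good contender has probability $b$ and comes after its guard. A bad one has probability $b(1-a)$ and comes before it. While the guard is offered, the two kinds win at almost the same rate.

Theorems 3.5 and 4.1 together determine the rate.

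**Corollary 4.2.** *Fix $\alpha\in(0,1/2]$. For $n\ge4/\alpha^2$, $\alpha n\le k\le n/2$ and $T\ge n^{7/2}$, the minimax regret with noisy values and an unknown ordering is $\tilde\Theta(n^{3/4}\sqrt T)$.*

## 5 Conclusion

Under noisy values, an unknown ordering raises the regret from $\tilde O(\sqrt{nT})$ to $\tilde\Theta(n^{3/4}\sqrt T)$ when a constant fraction of the arms, at most one half, is offered. For constant $k$ it costs only logarithmic factors.

Our bounds do not match for intermediate $k$, or for $T<n^{7/2}$. It is also open whether the upper bound can be attained in polynomial time, or using only sets of exactly $k$ arms.

## A Standard facts and additional notation

Events of probability $O(1/T)$ contribute $O(1)$ to the regret, and we exclude them as they arise. If no candidate remains, an algorithm plays arbitrarily.

**F1 (frequencies).** If $\hat f$ is the mean of $N$ independent Bernoulli($f$) variables, Chernoff's bound gives $\Pr(|\hat f^{1/2}-f^{1/2}|>\sqrt{L/N})\le2e^{-L}$. Hence the true instance passes all experiments with probability $1-O(1/T)$. Every passing candidate then has $|(f'_j)^{1/2}-f_j^{1/2}|\le2\sqrt{L/N}$.

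**F2 (ratings).** By Hoeffding's inequality, $\mathbf v$ is always plausible with probability $1-O(1/T)$. A plausible $v'_j$ is then within $\min\{1,2\sqrt{L/W_j}\}$ of $v_j$, where $W_j$ counts past wins. Since $W_j$ increases with probability $\pi_j(S_t)$, the last term of (3.1) contributes at most $n+4\sqrt{nTL}$ in expectation over all rounds.

**F3 (likelihood).** Let $H^2(M',S)=\sum_{j=0}^n\big(\pi_j(S)^{1/2}-\pi'_j(S)^{1/2}\big)^2\le2$. The process
$$\prod_{s\le t}\big(\pi'_{I_s}(S_s)/\pi_{I_s}(S_s)\big)^{1/2}\,e^{H^2(M',S_s)/2}$$
is a nonnegative supermartingale. Write $\mathcal L_t$ for the log-likelihood. By Ville's inequality, with probability at least $1-1/T$, for all $t$ and all members of $\mathcal C$,
$$\sum_{s\le t}H^2(M',S_s)\le\mathcal L_t(M)-\mathcal L_t(M')+\beta.$$
If the true pair is in $\mathcal C$, it is therefore always kept. Every candidate kept in round $t$ has $\sum_{s\le t}H^2(M',S_s)\le2\beta+2=O(nL)$.

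**F4 (potential).** Let $V_t=\mathrm{Id}+\sum_{s\le t}x_sx_s^\top$. Since $x_t^\top V_t^{-1}x_t=1-\det V_{t-1}/\det V_t$, Hadamard's inequality gives
$$\sum_t x_t^\top V_t^{-1}x_t\le\log\det V_T\le\sum_i\log\Big(1+\sum_tx_t(i)^2\Big).$$

**F5 (Markov's polynomial inequality).** A polynomial $P$ of degree at most $L$ satisfies $\|P'\|_\infty\le2L^2\|P\|_\infty/\bar u$ on $[0,\bar u]$.

## B Proofs

### B.1 Proof of Lemma 3.1

We have $p'_jg'_j=r'(\{i\in S:i\preceq'j\})-r'(\{i\in S:i\prec'j\})$. For every outcome $I$, telescoping gives
$$\sum_{j\in S}g'_j\big(p'_j\mathbf 1\{I\preceq'j\}-\mathbf 1\{I=j\}\big)=r'(S)-v'_I.$$
Taking expectations under the true instance yields (3.1). Equation (3.2) follows from $\Pr_S(I\preceq j)=q_j(S)$. ∎

### B.2 Proof of Lemma 3.2

Let $\Phi(x)=\mathbb E_S(x-v_I)^+$. This function is nondecreasing and at most $1$ on $[0,1]$.

For $i\in S$ we have $\Phi(v_i)=g_iq_i(1-p_i)$, so $p_i\Phi(v_i)\le\pi_i$.

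For $i\in E\setminus S$ we have $p_i\Phi(v_i)=r(S\cup\{i\})-r(S)\le1/k$. Indeed, either $S\cup\{i\}$ is feasible, or it becomes feasible after deleting an arm that wins with probability at most $1/(k+1)$.

Consequently,
$$\Phi(v_j)\Big(1+\sum_{i\in E:\,i\succ j}p_i\Big)\le1+\sum_{i\in E}p_i\Phi(v_i)\le2+\frac nk.\qquad∎$$

### B.3 Proof of Theorem 3.3

By F1 and F2, the true instance is always kept, so (3.1) bounds the regret of each round. All $\epsilon_{ij}$ vanish, and
$$|e_j|\le q_j(S_t)\min\Big\{1,\ 4\sqrt{Lp_j/N_j}+4L/N_j\Big\}.$$
The counter $N_j$ increases with probability $q_j(S_t)$. The residuals therefore contribute at most $\sum_j\mathbb E\big[8\sqrt{Lp_jN_j}+O(L^2)\big]$, evaluated at the final counts. Since $\sum_jp_j\mathbb EN_j\le T$, Cauchy–Schwarz and F2 give the first claim.

For the second, split the arms into $\lceil n/k\rceil$ blocks of size at most $k$. In each block, play the arms that have not yet won until $N=\lceil k\sqrt{T/n}\rceil$ rounds have had no winner. This takes $O(n+\sqrt{nT})$ rounds.

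Given that either $j$ wins or nobody does, $j$ wins with probability at least $p_j$. So $j$ remains unseen with probability at most $(1-p_j)^N$. Since $p(1-p)^N\le1/N$, discarding unseen arms lowers the optimum by at most $k/N$ in expectation. The ordering of the other arms is now known, and Algorithm 1 applies. ∎

### B.4 Proof of Theorem 3.4

The case $k=1$ is an ordinary bandit, so let $k\ge2$. Put $\tau=\sqrt{nk^3/T}$. We may assume $\tau<1$, since otherwise the bound exceeds $T$.

**A coarse ordering.** Run each singleton experiment with length $N_0=\lceil10^4Lk^2/\tau\rceil$, so the tolerance is at most $\sqrt\tau/(100k)$. Let $\hat p_i$ be the winning frequency. Discard arms with $\hat p_i<\tau$, which lowers the optimum by at most $2k\tau$. For the others, every passing $p'_i$ is within a factor $1.03$ of $\hat p_i$.

Call a remaining arm *heavy* if $\hat p_j\ge1/(4k)$, and *light* otherwise. In the set $\{i,j\}$ with $j$ heavy, $\sqrt{\pi_i}$ equals $\sqrt{p_i}$ if $i\succ j$. Otherwise it is smaller by at least $\sqrt{p_i}\,p_j/2\ge\sqrt\tau/(10k)$. An experiment of length $N_0$ thus decides the comparison. Sort the heavy arms and place each light arm among them by binary search. All this takes $O(nk^2L^2/\tau)$ rounds.

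From now on, candidates must respect these comparisons, pass all experiments, and have plausible values. The light arms of any set have mass at most $1/2$. For the heavy arms, use $|\prod x_i-\prod y_i|\le\sum|x_i-y_i|$ on the numbers $\sqrt{1-p_i}$. This gives
$$q'_j\le4q_j+\tau.\tag{B.1}$$
A misordered pair consists of light arms with no heavy arm between them, so $q_i/q_j\in[1/2,2]$.

**Batches.** Choose $(M',S)$ maximizing $r'(S)$. Let $\Delta^p_j$ and $\Delta^v_j$ be the diameters of the sets of candidate values of $p_j$ and $v_j$, and put
$$\varepsilon=\max_{j\in S}\max\{q'_j\Delta^p_j,\ \pi'_j\Delta^v_j\}.$$
The true reward is at least that of accepting the first active arm in the ordering $\succ'$. Coupling the activations under $\mathbf p$ and $\mathbf p'$ therefore gives
$$r'(S)-r(S)\le\sum_{j\in S}\big(q'_j|p'_j-p_j|+\pi'_j|v'_j-v_j|\big)\le2k\varepsilon.$$

If $\varepsilon\le2\tau$, play $S$ until the end. Otherwise let $N=\lceil(CkL/\varepsilon)^2\rceil$, with $C$ a large constant. Run the experiment $S$ with length $N$, and each $S\setminus\{i\}$ with length $N_i=\lceil\min\{N,\sqrt N/\hat p_i\}\rceil$. Then start the next batch. Relative to the best set of remaining arms, a batch costs at most
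$$2k\varepsilon(k+1)N+\sum_{i\in S}p_iN_i=O(k^4L^2/\tau).$$

**Progress.** Let $M''$ survive the batch, and suppose that $i,j\in S$ have $i\succ j$ but $j\succ''i$. Removing $i$ leaves $\pi''_j$ unchanged and raises $\sqrt{\pi_j}$ by at least $\sqrt{\pi_j}\,p_i/2$. By F1, $\pi_jp_i^2\le64L/N_i$. For either value of $N_i$, this gives $p_i\pi_j=O(L/\sqrt N)$, and hence also $p_j\pi_i=O(L/\sqrt N)$.

The residual would vanish if winners followed $\pi''$. So $|e_j(M'',S)|\le\|\pi-\pi''\|_1=O(kL/\sqrt N)$, and (3.2) gives
$$q_j|p''_j-p_j|=O(kL/\sqrt N).$$
Also $\pi_j|v''_j-v_j|=O(L/\sqrt N)$, because either $\pi_j<4L/N$ or $j$ won at least $N\pi_j/4$ times.

The arm attaining $\varepsilon$ has $q'_j>2\tau$. By (B.1), $q'_j\le8q_j$ and $\pi'_j\le16\pi_j$. For $C$ large, the diameter attaining $\varepsilon$ is therefore halved. It exceeded $2\tau$, and diameters never grow, so there are $O(nL)$ batches. The total regret is $O(nk^4L^3/\tau+k\tau T)$. ∎

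### B.5 Proof of Lemma 3.6

Peeling takes at most $24n\ell$ rounds, and measuring takes $\lesssim m$ rounds. A thinned set exceeds size $k$ with probability at most $e^{-k/6}\le e^{-L}$. We may therefore analyze the process in which all thinned sets are played.

Call $\lambda_{s,i}=\sum_{j\in A_s:\,j\succ i}p_j$ the *depth* of $i$ in $A_s$.

**Peeling.** With probability $1-O(1/T)$, every stage has two properties.

(a) Every winner has depth at most $2\ell$. Indeed, a round produces a deeper winner with probability at most $e^{-\ell k/n}\le e^{-L}$.

(b) The arms of depth at most $1$ that survive the stage have mass at most $1/2$. While such arms have larger mass, each round produces a new winner with probability at least $k/(8n)$. Then $8\ell$ failures in a row have probability at most $e^{-L}$.

By (a), each stage removes mass at most $2\ell+1\le3\ell$. Let $s(i)$ be the first stage with $\lambda_{s,i}\le2\ell$. Again by (a), the pool $A_{s(i)}$ contains $i$ and every arm below it.

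In each earlier stage, the arms of depth at most $1$ lie above $i$ and have mass greater than $1$. By (b), the depth of $i$ then falls by at least $1/2$. Hence
$$s(i)\le2(1+\Lambda_i)\le2n.$$

**Part 1.** Let $f$ be the probability that $i$ wins under $A_s(\bar u)$.

If $i\notin K$, take $s=s(i)$. Then $f\ge p_i/(16\ell)$, and F1 gives $m_sf\le2\ell^{19}$. So $mw_i\le32\ell\,m_sf\le\ell^{21}$.

If $i$ enters $K$ through pool $s$, then $m_sf\ge\ell^{19}/2$. From $1/T\le f\le\bar up_ie^{-\bar u\lambda_{s,i}}$ we obtain $\lambda_{s,i}\le\ell^2$ and $p_i\ge8\ell f$. Thus
$$1+\Lambda_i\le1+\ell^2+3\ell(s-1)\le2\ell^2s.$$
Since $m\ge sm_s/2$, we get $mw_i\ge2m_sf/\ell\ge\ell^{18}$. This says that $\rho_i\le\ell^{-2}$.

**Extrapolation.** Let $i\in K\cap A_s$ with $s\le2(1+\Lambda_i)$. Suppose either that $\lambda_{s,i}\le4\ell$, or that $\lambda'_{s,i}\le4\ell$ and $p'_i\ge p_i/2$. We claim that
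$$|p'_i-p_i|\le\rho_ip_i,\qquad|\lambda'_{s,i}-\lambda_{s,i}|\le\rho_i/2.\tag{B.2}$$

Let $f(u)$ and $f'(u)$ be the probabilities (3.3) under the two instances. At every grid point, one of them is at least $up_i/4\ge p_i/(128\ell^3)$. By F1, the ratio of the other square root to this one is within $32\ell^2/\sqrt{mw_i}$ of $1$. So on the grid,
$$\Big|\log\frac{f'(u)}{f(u)}\Big|\le\delta:=\frac{\ell^3}{\sqrt{mw_i}}.$$

This logarithm has the expansion
$$\log\frac{p'_i}{p_i}-(\lambda'_{s,i}-\lambda_{s,i})\,u+\sum_{h\ge2}c_hu^h,\qquad|c_h|\le n.$$
Let $P$ be its truncation at degree $L$. On $[0,\bar u]$ the remainder is at most $n8^{-L}\le\delta$, so $|P|\le2\delta$ on the grid. Every point of $[0,\bar u]$ is within $\bar u/(4L^2)$ of the grid. Thus F5 gives $\|P\|_\infty\le2\delta+\|P\|_\infty/2$, that is, $\|P\|_\infty\le4\delta$.

The constant coefficient is therefore at most $4\delta$ in absolute value. By F5, the linear coefficient is at most $64\ell L^2\delta\le\rho_i/2$ in absolute value. This proves (B.2).

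**Parts 2 and 3.** Part 2 is (B.2) at $s=s(i)$.

For part 3, again take $s=s(i)$, so that $A_s$ contains all arms from $i$ to $j$. Applying (B.2) to $i$ gives
$$\lambda'_{s,j}+p'_j\le\lambda'_{s,i}\le\lambda_{s,i}+\rho_i/2\le4\ell.$$
We have $s\le2(1+\Lambda_j)$, and $p'_j\ge p_j/2$ by part 2. So (B.2) applies to $j$ as well, and
$$\lambda_{s,j}-\lambda_{s,i}+p'_j\le(\rho_i+\rho_j)/2.$$
The mass in part 3 equals $\lambda_{s,j}-\lambda_{s,i}+p_j$, which is at most twice the left side. ∎

### B.6 Proof of Theorem 3.5

Theorem 3.4 covers $k<6L$, and the bound is trivial if $T<n^{3/2}$ or $T<\bar m$. In the remaining case Lemma 3.6 applies.

Rounding $\mathbf p$ to the grid of Step 3 changes the law of all activations by at most $1/T$ in total variation, and the regret by $O(1)$. We may thus assume that $(\mathbf p,\succ)\in\mathcal C$. Below, rounds are those of Step 4, and $(M_t,S_t)$ is the pair chosen in round $t$.

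**The discarded arms.** By Lemma 3.6, each arm outside $K$ has $p_i\le n\ell^{21}/m\le1/2$. Those above a given arm $j$ have mass at most $(1+\Lambda_j)n\ell^{21}/m$. Hence
$$1+\sum_{i\in K:\,i\succ j}p_i\ge(1+\Lambda_j)/2.\tag{B.3}$$
Delete the arms outside $K$ one at a time, reoptimizing after each deletion. By Lemma 3.2 and (B.3), deleting $i$ lowers the optimum by at most $12(n/k)w_i$. The total loss is $\lesssim n/m$ per round.

**Neighbours.** For distinct $i,j\in K$, write $i\sim j$ if the arms from $i$ to $j$ inclusive, in the true ordering, have mass at most $\rho_i+\rho_j$. Members of $\mathcal C$ can misorder two arms of $K$ only if they are neighbours. The definition gives three facts.

- The neighbours of $j$ have mass at most $4\ell^{-2}$. Those with $\rho_i\le\rho_j$ have mass at most $4\rho_j$.
- An arm with $p_j>1/2$ has no neighbours.
- If $i\sim j$, then $(1+\Lambda_i)/(1+\Lambda_j)\in[1/2,2]$. Also $q_i(S)/q_j(S)\in[1/2,2]$ whenever both are in $S$.

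For $S\subseteq K$ and $j\in S$, it follows that
$$\Pr\nolimits_S(I\preceq'j)\le q_j+\sum_{i\sim j}\pi_i\le2q_j,\qquad|e_j|\le4\pi_j.\tag{B.4}$$

**Visible arms.** Put $\eta=n\ell^6/m$, and call $j\in S$ *visible* if $q_j(S)\ge\eta$. The other arms win with total probability less than $\eta$. By (B.4), they contribute at most $4\eta$ to the first sum in (3.1). The visible arms have mass at most $1+\log(1/\eta)\le L$.

The singleton experiments give $|\sqrt{1-p'_i}-\sqrt{1-p_i}|\le\sqrt\eta/\ell^2$. Therefore
$$1-p'_i\le2(1-p_i)+\eta,\qquad1-p_i\le2(1-p'_i)+\eta.\tag{B.5}$$

Write $\theta_i=-\log(1-p_i)$. If $i\in K$ and $1-p_i\ge\eta$, then $|\theta'_i-\theta_i|\le6\theta_i/\ell^2$. This follows from Lemma 3.6 when $p_i\le1/2$, and from the singleton bound otherwise. For visible $j$, sum over the arms of $S$ above $j$ and add the neighbours of $j$ to obtain
$$\Big|\log\frac{q'_j}{q_j}\Big|\le\frac{6\log(1/\eta)+16}{\ell^2}\le\log2.\tag{B.6}$$

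**Residuals are controlled by the likelihood.** Let $\omega_j(S)=\pi_j(S)(1-p_j+\eta)$. We claim that every member of $\mathcal C$ satisfies
$$\sum_{j\text{ visible}}\frac{e_j(M',S)^2}{\omega_j(S)}\lesssim H^2(M',S).\tag{B.7}$$
With $E_j=\{I\prec'j\}$, we can write
$$e_j=p'_j\big(\pi(E_j)-\pi'(E_j)\big)-(1-p'_j)(\pi_j-\pi'_j).$$
Put $h_i=(\sqrt{\pi_i}-\sqrt{\pi'_i})^2$. For any event $E$, Cauchy–Schwarz gives
$$(\pi(E)-\pi'(E))^2\le2\big(\pi(E)+\pi'(E)\big)\sum_{i\in E}h_i.$$

We have $\pi(E_j)\le4q_j(1-p_j)$. This follows from (B.4) if $p_j\le1/2$, and from the absence of neighbours otherwise. By (B.5) and (B.6), $\pi'(E_j)\le4q_j(1-p_j+\eta)$ and $\pi'_j\le4\pi_j$. Hence
$$e_j^2/\omega_j\le128\,p_jH^2+40\,h_j.$$
Summing over visible arms proves (B.7).

**Weights.** Let $\bar w_j=w_j+\eta\,\mathbf 1\{p_j>1/2\}$, and let $g_{t,j}$ denote $g_j(S_t)$ computed under $M'=M_t$. By (B.3) and the bound on the mass of neighbours,
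$$1+\sum_{i\in K:\,i\succ'j}p'_i\ge(1+\Lambda_j)/4.$$
The set $S_t$ is optimal for $M_t$ within $K$, so Lemma 3.2 gives $g_{t,j}q'_j(1-p'_j)p_j\lesssim w_j$. If $p_j\le1/2$, then $1-p'_j\ge1/3$. If $p_j>1/2$, we use (B.5). Together with (B.6), both cases give, for visible $j\in S_t$,
$$g_{t,j}\,\omega_j(S_t)\lesssim\bar w_j.\tag{B.8}$$
Also $w_j\le2\log\frac{1+\Lambda_j+p_j}{1+\Lambda_j}$, which telescopes to $\sum_jw_j\le2\log(1+n)$.

**A linear representation.** For a pair $i\sim j$, let $o$ be the member with the larger $\rho$, breaking ties by index, and let $b$ be the other. Put $\gamma_{ij}=p_b/\rho_o$. For fixed $o$, the arms $b$ have mass at most $4\rho_o$. Hence $\sum_j\sum_{i\sim j}\gamma_{ij}\le8n$.

For $j\in K$, define vectors indexed by $0$ and by the neighbours $i$ of $j$:
$$\xi_j(M')(0)=p'_j-p_j,\qquad \xi_j(M')(i)=\sqrt{\gamma_{ij}}\;\epsilon_{ij}\,p'_j/p_j,$$
$$x_{t,j}(0)=\frac{g_{t,j}\,q_j(S_t)}{\sqrt{\bar w_j}},\qquad x_{t,j}(i)=\frac{g_{t,j}\,p_j\,\pi_i(S_t)}{\sqrt{\bar w_j\gamma_{ij}}}.$$
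Set $x_{t,j}=0$ unless $j$ is a visible arm of $S_t$. For visible arms, (3.2) reads
$$g_{t,j}\,e_j(M',S_t)=\sqrt{\bar w_j}\,\langle x_{t,j},\xi_j(M')\rangle.$$

Let $V_{t,j}=\mathrm{Id}+\sum_{s\le t}x_{s,j}x_{s,j}^\top$. We have $\sum_j\|\xi_j(M_t)\|^2\le33n$. Applying (B.8), then (B.7), then F3 gives
$$\sum_j\|\xi_j(M_t)\|^2_{V_{t,j}}\lesssim n+\sum_{s\le t}H^2(M_t,S_s)\lesssim n.$$
By Cauchy–Schwarz and F4,
$$\sum_t\sum_{j\text{ visible}}g_{t,j}\,e_j(M_t,S_t)\lesssim\sqrt{nTD},\qquad D=\sum_{j\in K}\bar w_j\log\det V_{T,j}.\tag{B.9}$$

**The effective dimension.** We bound $D$ one coordinate at a time using F4. On $K$ we have $1/w_j\le m$ and $1/\gamma_{ij}\le m$, so every logarithm there is $O(L)$. The coordinates $0$ contribute $\lesssim\sum_j\bar w_j\lesssim1+n\eta$.

For $i\sim j$ we have $\bar w_j=w_j$ and $\pi_i\le2q_jp_i$. So (B.8) gives $x_{t,j}(i)^2\lesssim w_jp_i^2/\gamma_{ij}$. Since $\rho_o\ge\rho_b$, we have $w_j\le w_b\le p_b$. Also $w_jp_i\le2w_op_b$. This coordinate therefore contributes
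$$\lesssim\min\Big\{w_j,\ \frac{Tw_j^2p_i^2}{\gamma_{ij}}\Big\}\le4p_b\min\{1,\ Tw_o^2\rho_o\}.$$
For fixed $o$, summing over $b$ gives at most a constant times
$$\min\{\rho_o,\ Tw_o^2\rho_o^2\}\le(Tw_o^2\rho_o^4)^{1/3}=(T\ell^{28}/m^2)^{1/3}.$$
Since $m\ge n^{3/4}\sqrt T\ge n^{3/2}$, we conclude that
$$D\lesssim1+n\eta+n(T/m^2)^{1/3}\lesssim\sqrt n.$$

**Total regret.** The true instance is always kept, so the reward of $S_t$ under $M_t$ is at least the true optimum within $K$. We add the first two steps, the discarded arms, the arms that are not visible, (B.9) and F2. By (3.1),
$$R(T)\lesssim m+\frac{nT}{m}+\eta T+\sqrt{nTD}+n+\sqrt{nT}\lesssim n^{3/4}\sqrt T.\qquad∎$$

### B.7 Proof of Theorem 4.1

**Instances.** Put
$$G=\big\lfloor\min\{\sqrt n,\ (kT/n^2)^{1/5}\}\big\rfloor,\qquad a=\frac1{2G},\qquad b=\frac1{16}\sqrt{\frac{G^3}{kT}},$$
and let $h=k-G$ and $d=\lfloor n/k\rfloor$. The hypotheses give $n\ge16$, $1\le G\le k/2\le h$ and $2\le d\le T/16$. They also give
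$$a^3b^2kT=2^{-11},\qquad nb\le a/8,\qquad4na^2\ge1.\tag{B.10}$$

There are $G$ guards with activation probability $a$, and $h$ groups of $d$ contenders. In each group, one uniformly and independently chosen contender is good, with probability $b$. The others are bad, with probability $\tilde b=b(1-a)$. Remaining arms are never active.

Assign at most $\lceil h/G\rceil\le2h/G$ groups to each guard. The ordering has one block per guard: its bad contenders by index, then the guard, then its good contenders by index. The contenders of a block have mass at most $\mu=4nab\le a^2/2$.

Take all values equal to $1/2$, with Bernoulli ratings. Perturbing the values to decrease strictly along the ordering changes the regret of a given algorithm arbitrarily little. So it suffices to treat equal values.

**Charging the regret.** The optimal set $S^*$ consists of the guards and the good contenders. With $\theta(S)=-\sum_{i\in S}\log(1-p_i)$, we have $r(S)=(1-e^{-\theta(S)})/2$ and $\theta(S^*)\le2$.

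Suppose that $S$ omits $u_1$ guards and $u_2$ good contenders, and contains $u_3\le u_1+u_2$ bad ones. Then $\theta(S^*)-\theta(S)\ge au_1/2+abu_2$, so
$$r(S^*)-r(S)\ge\frac{au_1+ab(u_2+u_3)}{8e^2}.$$

In each round, charge a group $ab$ if its good contender is absent, $ab$ for each of its bad contenders played, and $1/(4h)$ if its guard is absent. The last charge totals at most $a$ per absent guard. The regret is thus at least the expected total charge divided by $8e^2$.

**Information in one round.** Fix a group and the good contenders of all other groups. Let $P_i$ be the law when $i$ is this group's good contender, and $P_0$ the law when all its contenders are bad. The two agree on sets that do not contain $i$.

Suppose that $i\in S$. On becoming good, $i$ moves down past consecutive arms of its block. Let $y$ be the probability that one of those arms is offered and active. Then $y\in[a,a+\mu]$ if the guard is offered, and $y\in[0,\mu]$ otherwise. In both cases $y\le\min\{2a,3/4\}$.

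Conditional on no earlier arm winning, there are three possibilities: $i$ wins, a crossed arm wins, or neither does. Their probabilities under $P_0$ and $P_i$ are
$$\big(\tilde b,\ (1-\tilde b)y,\ (1-\tilde b)(1-y)\big)\quad\text{and}\quad\big(b(1-y),\ y,\ (1-b)(1-y)\big).$$
Within each possibility, the feedback has the same law under both. Bounding KL divergence by $\chi^2$ divergence gives
$$\mathrm{KL}\le\frac{b(y-a)^2}{1-y}+\tilde b^2y+\frac{a^2b^2(1-y)}{1-b}\le4b(y-a)^2+3ab^2.$$
By (B.10), this is at most $20na^3b^2\le d/(50T)$ when the guard is offered. It is at most $6a^2b$ when the guard is absent.

**Change of measure.** Let $U=\lceil kabT\rceil$. Stop when the group's contenders have been played at least $T/2$ times in total, or its guard has been absent $U$ times, or round $T$ ends. Let $N_i$ count the plays of $i$ until then.

Since $\sum_iN_i\le T/2+d<0.8T$, the events $E_i=\{N_i>0.4T\}$ are disjoint. For the stopped histories, the chain rule and (B.10) give
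$$\frac1d\sum_i\mathrm{KL}(P_0\|P_i)\le\frac1{50}+6a^2bU\le\frac18.$$
By Pinsker's and Jensen's inequalities,
$$\frac1d\sum_iP_i(E_i)\le\frac1d+\frac14\le\frac34.$$

If $i$ is good and $E_i$ fails, then one of three things has happened:

- the guard was absent $U$ times;
- bad contenders of the group were played at least $0.1T$ times;
- $i$ was absent at least $0.6T$ times.

In each case the group is charged at least $abT/10$. The expected total charge is therefore at least
$$\frac{habT}{40}\ge\frac{kabT}{80}=\frac{\sqrt{GkT}}{2560}.$$
Substituting the value of $G$ proves the theorem. ∎
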